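# Reconstruction of the outlying zeros of complex random polynomials

Claude

*Autonomous unpublished manuscript*

> The zeros of the complex Gaussian Weyl polynomial of degree $N$, and the particles of the soft wall one-component plasma at $\beta=2$, fill a disk of radius $\sqrt N$ and have the same limiting process of outliers. We ask what the points in $|z|<\sqrt N+L$ reveal about the most distant ones as $N\to\infty$. The largest zero can be located from these data, with vanishing relative error, if and only if $L\to+\infty$. When also $L\le\sqrt N/10$, an explicit formula achieves an error of order $(\log L)/L$, and no method improves on $1/L$. If $L\to-\infty$, any fixed number of the largest zeros become independent of the data. In the plasma, by contrast, independence holds for all $L=o(\sqrt N)$.

## 1 Introduction

Consider the random polynomial
$$p(z)=\sum_{n=0}^N\xi_ne_n(z),\qquad e_n(z)=\frac{z^n}{\sqrt{n!}},\tag{1.1}$$
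where the $\xi_n$ are independent with density $\pi^{-1}e^{-|\xi|^2}$. Most of its zeros $z_1,\dots,z_N$ lie in the disk of radius $R:=\sqrt N$. Forrester and Honner [1] compared these zeros with the two-dimensional one-component plasma (OCP) at $\beta=2$. In the bulk they found a difference: the second moment of the two-point correlation vanishes for the zeros, so slowly varying linear statistics have small variance (see also [2]). Outside the disk they found a coincidence: the density decays as $1/(4\pi y^2)$ with the distance $y$ from the boundary, exactly as for the OCP with a soft wall [3]. With background charge $N+1$, that OCP has p.d.f. proportional to
$$\prod_{j=1}^Ne^{-\mathcal V(z_j)}\prod_{i<j}|z_i-z_j|^2,\qquad \mathcal V(z)=\begin{cases}|z|^2,&|z|^2\le N+1,\\ (N+1)\big(1+\log\frac{|z|^2}{N+1}\big),&|z|^2>N+1.\end{cases}\tag{1.2}$$

The coincidence extends to all correlations of the outliers. Let $\zeta_1,\zeta_2,\dots$ be the numbers $R/z_j$ in order of increasing modulus. For (1.1) they are the zeros of
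$$g_N(\zeta):=\sqrt{N!}\,(\zeta/R)^Np(R/\zeta)=\sum_{k=0}^Nb_k\xi_{N-k}\zeta^k,\qquad b_k^2=\prod_{i=0}^{k-1}\Big(1-\frac iN\Big).\tag{1.3}$$
Butez and García-Zelada [4] proved that, for both (1.1) and (1.2), these points converge in the unit disk to the zeros of a power series $g$ with independent standard complex Gaussian coefficients. This is the determinantal process of Peres and Virág [5]. Extensions to other domains are given in [6].

Our question concerns the relation of the outliers to the rest of the system. *If only the points in the disk $|z|<R+L$ are observed, what is known about the most distant ones?* Write $\mathcal F_L$ for the $\sigma$-field generated by the zeros in this disk. Throughout, $N$ is sufficiently large, and $C,c,L_0$ are positive absolute constants. For the zeros of (1.1) we prove three statements.

**(A) Reconstruction.** *For $L_0\le L\le R/10$, the $\mathcal F_L$-measurable polynomial $\hat p$ defined by (3.2) satisfies*
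$$\mathbb E|\xi_0\hat p(z)-p(z)|^2\le C\Big(\frac{\log L}{L}\Big)^2\,\mathbb E|p(z)|^2,\qquad |z|\ge R+\frac L{\log L}.\tag{1.4}$$
*Let $\hat\zeta_k$ be the zeros of $\zeta^N\hat p(R/\zeta)$, ordered by modulus. If $L=L_N\to\infty$ in this range, then $(\hat\zeta_k-\zeta_k)L/\log L$ is bounded in probability for each fixed $k$.*

**(B) Limit of accuracy.** *For $0\le L\le R/10$, every $\mathcal F_L$-measurable $X$ satisfies*
$$\mathbb P\Big(|X-\zeta_1|>\frac c{1+L}\Big)\ge c.\tag{1.5}$$

**(C) Independence.** *If $L=L_N\to-\infty$, then for each fixed $k$ and each bounded continuous $f$,*
$$\mathbb E\Big|\,\mathbb E\big[f(\zeta_1,\dots,\zeta_k)\mid\mathcal F_L\big]-\mathbb Ef(\zeta_1,\dots,\zeta_k)\Big|\to0.\tag{1.6}$$

The largest zero lies at a distance of order $\sqrt N$ from the disk. Nevertheless, the change from independence to determination takes place within the boundary layer of width $O(1)$ studied in [1]. We also deduce that, if the $K=K_N\ge1$ largest zeros are erased, then $\zeta_1$ can be recovered with error tending to zero in probability if and only if $K=o(\sqrt N)$.

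The plasma behaves differently.

**(D) The OCP.** *Let the points have p.d.f. (1.2), fix $a>1$, and let $L=o(R)$. The total variation distance between the joint law of the configurations in $|z|<R+L$ and in $|z|>aR$, and the product of their laws, tends to zero.*

Thus for $1\ll L\ll\sqrt N$ the same limiting outliers are asymptotically a function of the observed points in one model, and asymptotically independent of them in the other.

The closest earlier work is that of Ghosh and Peres [7] on the infinite series (1.1). They showed that the zeros outside a bounded set determine the number and the sum of those inside, and nothing more. They also recovered the function, up to a phase, from all its zeros by Newton's identities. Earlier reconstructions from the full zero set are in [5, 8], and other Gaussian entire functions are treated in [9, 10, 11]. These results concern infinite systems, which have no boundary layer. Nor can (A) be seen in the limiting process of outliers, which is insertion and deletion tolerant [12].

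From [7] we borrow two ideas: reading hidden quantities from linear statistics of small variance, and passing from power sums to coefficients. For (B) and (C) we apply the basic $L^2$ identity of $\bar\partial$ theory [13] to the joint p.d.f. of the zeros.

Section 2 collects Gaussian estimates, and (A) is proved in Section 3. In Section 4 we construct a deformation of $p$ which fixes the observed zeros. It is used in Section 5 to prove (B), (C) and the statement on erasure. Section 6 treats the OCP, and Section 7 is a summary.

## 2 Gaussian estimates

### 2.1 The variance and the density

Polynomials $f$ of degree at most $N$ are given the norm $\|f\|^2=\pi^{-1}\int|f|^2e^{-|z|^2}d^2z$, for which the $e_n$ are orthonormal. For random variables, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. With $x_\pm=\max(\pm x,0)$, put
$$\kappa(z)=\mathbb E|p(z)|^2,\qquad f^*=\frac f{\sqrt\kappa},\qquad\nu_r(n)=|e_n^*(r)|^2,\qquad\lambda(z)=1+(|z|-R)_+ .$$
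Here $\nu_r$ is a Poisson distribution truncated at $N$, and $\lambda$ will be the local spacing of the zeros.

For $1\le r\le3R$, let $s=r/\lambda(r)$ and $n_r=\min(\lfloor r^2\rfloor,N)$. Then $1\le s\le R$, and
$$\nu_r(n)\le\frac Cse^{-c|n-n_r|/s}\ \text{ for all }n,\qquad\nu_r(n)\ge\frac cs\ \text{ for }n_r-s\le n\le n_r.\tag{2.1}$$
For $r\le R$ this follows by multiplying the ratios $\nu_r(n)/\nu_r(n-1)=r^2/n$ and normalizing. For $r\ge R$ use $\nu_r(N-k)/\nu_r(N)=b_k^2(R/r)^{2k}$, noting that $b_k^2\le Ce^{-k/R}$, and that $b_k^2\ge c$ for $k\le R$.

By (2.1), $\nu_r$ has variance comparable to $s^2$. The standard formula for the density of zeros [14] therefore gives
$$\pi\rho(z)=\partial\bar\partial\log\kappa(z)=\frac{\operatorname{Var}\nu_{|z|}}{|z|^2}\asymp\lambda(z)^{-2},\qquad|z|\le3R,\tag{2.2}$$
the case $|z|\le1$ being immediate.

Since $e^{-r^2}\kappa(r)$ is the probability that a Poisson variable of mean $r^2$ is at most $N$,
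$$\kappa(r)\ge ce^{r^2}\quad(r\le R),\qquad\kappa(r)\le e^{r^2-(r-R)_+^2}\quad(r\ge0).\tag{2.3}$$
The second bound uses $\kappa(r)\le(r/R)^{2N}e^N$ for $r\ge R$. From (2.3) inside the disk and (2.1) outside it,
$$\int_{|z|\le R+t}|f^*|^2d^2z\le C(1+t)^2\|f\|^2,\qquad0\le t\le2R.\tag{2.4}$$
Also $r^{2n}e^{-r^2}/n!\le Cn^{-1/2}e^{-(r-\sqrt n)^2}$, so in the same way
$$\nu_r(n)\le C\frac{\lambda(r)}Re^{-c(R-r)_+^2},\qquad N-R\le n\le N,\quad r\le3R.\tag{2.5}$$

### 2.2 Linear statistics

Let $\Lambda=\log|p^*|-\mathbb E\log|p^*|$. Its law is the same at every point. For smooth compactly supported $\phi$,
$$\sum_j\phi(z_j)=\int\phi\rho+\frac1{2\pi}\int\Lambda\,\Delta\phi.\tag{2.6}$$
Let $Q_w$ be the disk with centre $w$ and radius $\lambda(w)/2$, and let $\#Q$ be the number of zeros in $Q$. Minkowski's inequality in (2.6), with a bump function for $\phi$, shows that for every finite $q$
$$\|\#Q_w\|_q\le C_q,\qquad|w|\le2R.\tag{2.7}$$

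Given $p(z)=0$, the derivative $p'(z)$ is a centred complex Gaussian of variance $\pi\rho\kappa$. Put $A_j=\sqrt{\kappa(z_j)}/(\lambda(z_j)|p'(z_j)|)$. The Kac–Rice formula and (2.2) give, for $\phi\ge0$ supported in $|z|\le3R$,
$$\mathbb E\sum_j\phi(z_j)A_j^q\le C\int\phi\,\lambda^{-2},\qquad q=2,3.\tag{2.8}$$

We say that a set has *scale* $h\ge1$ if it lies in $R/3\le|w|\le2R$ and $h\le\lambda\le6h$ on it. If $\varphi$ is real, continuous and supported in such a set, then
$$\mathbb E\exp\int\varphi\Lambda\le\exp\Big(Ch^2\int\varphi^2\Big)\qquad\text{provided }|\varphi|\le ch^{-2}.\tag{2.9}$$

To see this we use the Gaussian Brascamp–Lieb inequality (see [15]). It says that if $c_i>0$ and $\sum_ic_i|f^*(w_i)|^2\le\|f\|^2$ for all $f$, then
$$\mathbb E\prod_iF_i(p^*(w_i))^{c_i}\le\prod_i\big(\mathbb EF_i(p^*(w_i))\big)^{c_i}\qquad\text{for all }F_i\ge0.$$
By (2.4) the hypothesis holds when the $c_i$ are the weights of a sufficiently fine Riemann sum, divided by $Ch^2$. Take $F_i=\exp(Ch^2\varphi(w_i)\Lambda(w_i))$, and use $\log\mathbb Ee^{x\Lambda}\le Cx^2$ for $|x|\le1$. The Riemann sums converge in mean square, so Fatou's lemma gives (2.9).

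Now let $\Sigma$ be an annular sector of scale $h$, width $h$ and length $th$, where $t\ge1$. Choose $0\le\phi\le1$ supported in $\Sigma$, with $\int\phi\rho\ge ct$ and $|\Delta\phi|\le Ch^{-2}$. Apply (2.9) to a small multiple of $-\Delta\phi$. Then (2.6) and Markov's inequality give
$$\mathbb P(\#\Sigma\le ct)\le e^{-ct}.\tag{2.10}$$

### 2.3 Division by $p$

Let $\gamma$ be the correlation of $p(w)$ and $p(w')$, where $R/3\le|w|\le2R$. Give $n$ the law $\nu_r$ with $r=|w|$, and set $X=(w'/w)^{n-n_r}$. Then $1-|\gamma|^2=\operatorname{Var}X/\mathbb E|X|^2$. By (2.1), with $t=\log(w'/w)$ and $s|t|$ small, $X$ equals $1+(n-n_r)t$ up to an error of $L^2$ norm $O(s^2|t|^2)$. Hence
$$1-|\gamma|^2\ge c|w-w'|^2/\lambda(w)^2\qquad\text{for }|w-w'|\le c\lambda(w).$$
Conditioning on $p(w)$, we deduce in the same range that
$$\big\|\,|p^*(w)p^*(w')|^{-1}\big\|_{3/2}\le C\lambda(w)/|w-w'|.\tag{2.11}$$

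Let $Z\ge0$ be supported in a set of scale $h$. For $w$ in this set, (2.2) shows that $|f^*(z)|e^{C|z-w|^2/h^2}$ is subharmonic in $|z-w|<h/2$. So $|f^*(w)|$ is at most $C$ times the average of $|f^*|$ over a disk of radius $ch$ about $w$. The Cauchy–Schwarz inequality and (2.4) then give
$$\Big(\int Z|f^*|\Big)^2\le C\|f\|^2\iint_{|w-w'|\le2ch}Z(w)Z(w').$$
Take $Z=|U/p^*|$, where $U$ is any random function supported in the set. By Hölder's inequality and (2.11),
$$\mathbb E\sup_{\|f\|\le1}\Big(\int\Big|\frac{Uf}p\Big|\Big)^2\le Ch^2\int\|U(w)\|_6^2\,d^2w.\tag{2.12}$$

## 3 Reconstruction from the observed zeros

### 3.1 The formula

Let $L_0\le L\le R/10$ and $\ell=L/(8\log L)$. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Define
$$\chi_m(r)=\tau_m\,\psi\Big(m\log\frac rR\Big)+(1-\tau_m)\,\psi\Big(m\log\frac r{R+L}\Big),\qquad\tau_m=\psi\Big(1-\frac{m\ell}R\Big).\tag{3.1}$$
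We take $\hat p$ to be the Taylor polynomial of degree $N$ of
$$\exp\Big(-\sum_{m\ge1}\frac{z^m}m\sum_j\frac{1-\chi_m(|z_j|)}{z_j^m}\Big).\tag{3.2}$$
Since $\chi_m(r)=1$ for $r\ge R+L$, only observed zeros occur.

Without the $\chi_m$, (3.2) would be $p(z)/\xi_0$. Therefore $\xi_0\hat p$ is the Taylor polynomial of $pe^\eta$, where
$$\eta(z)=\sum_{m\ge1}\frac{z^m}m\sum_j\phi_m(z_j),\qquad\phi_m(w)=\chi_m(|w|)w^{-m}.\tag{3.3}$$
The second term of (3.1) vanishes for $r\le R+2L/3$, and the first vanishes for $m\ge2R/\ell$. So $\eta$ is analytic in $|z|<R+2L/3$. We study it on the circle of radius $r_1=R+\ell$.

### 3.2 The error in the logarithm

The function $\phi_m$ tends to zero at infinity, while $\Delta\phi_m$ has compact support and zero angular mean. Hence $\phi_m$ is the logarithmic potential of $\Delta\phi_m/2\pi$, and $\sum_j\phi_m(z_j)=\frac1{2\pi}\int\Lambda\Delta\phi_m$. Thus
$$\eta(r_1e^{i\theta})=\int\varphi(we^{-i\theta})\Lambda(w)\,d^2w,\qquad\varphi(re^{i\alpha})=\sum_{m\ge1}a_r(m)e^{-im\alpha},\tag{3.4}$$
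where, with $\Psi=\psi''-2\psi'$,
$$a_r(m)=\frac m{2\pi r^2}\Big(\frac{r_1}r\Big)^m\Big[\tau_m\Psi\Big(m\log\frac rR\Big)+(1-\tau_m)\Psi\Big(m\log\frac r{R+L}\Big)\Big].$$

The support of $\varphi$ lies in two annuli. The inner one is $R/e\le r\le R$, of scale $1$. The outer one is $R+2L/3\le r\le R+L$, of scale $L/2$. Regarding $m\ge0$ as real, we have on each of them
$$|a_r(m)|+\mu|a_r'(m)|\le C\epsilon\mu R^{-2}e^{-m/\mu},\tag{3.5}$$
with the following values of $\epsilon$ and $\mu\ge1$.

- On the inner annulus, $\epsilon=1$ and $\mu=R/(r_1-r)$. Indeed $a_r(m)=0$ unless $m\ell/R\le2$ and $m\log(R/r)\le1$. These conditions imply $m\le3\mu$ and $(r_1/r)^m\le e^3$.
- On the outer annulus, $\epsilon=1/L$ and $\mu=16R/L$. Here $a_r(m)=0$ unless $m\ge R/\ell$, and $L/(4R)\le\log(r/r_1)\le L/R$. By the choice of $\ell$, this gives $(r_1/r)^m\le L^{-1}e^{-2m/\mu}$.

Summing (3.5) gives $|\varphi|\le C\epsilon\mu^2/R^2$. Next, split the angular integral at $|\alpha|=1/\mu$, and apply the Cauchy–Schwarz and Parseval relations to $\varphi$ and to $(1-e^{-i\alpha})\varphi$. This gives
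$$\int_{-\pi}^\pi|\varphi|\,d\alpha\le C\Big(\frac1\mu\sum_m|a_r(m)|^2+\mu\sum_m|a_r(m)-a_r(m-1)|^2\Big)^{1/2}\le\frac{C\epsilon\mu}{R^2}.$$
In explicit terms,
$$\begin{aligned}&|\varphi|\le\frac C{(r_1-r)^2},&&\int|\varphi|\,d\alpha\le\frac C{R(r_1-r)}&&\text{(inner annulus)},\\&|\varphi|\le\frac C{L^3},&&\int|\varphi|\,d\alpha\le\frac C{RL^2}&&\text{(outer annulus)}.\end{aligned}\tag{3.6}$$

On either annulus, with $h$ its scale, it follows that $h^2|\varphi|\le C/\ell$ and $h^2\int|\varphi|^2\le C/\ell^2$. Apply (2.9) on each annulus to the real and imaginary parts of $\pm c\ell\varphi$, and combine the bounds by Hölder's inequality. We obtain $\mathbb Ee^{c\ell|\eta(z)|}\le C$ for $|z|=r_1$. For $L_0$ large enough this implies
$$\|e^{\eta(z)}-1\|_{12}\le C/\ell,\qquad|z|=r_1.\tag{3.7}$$

### 3.3 The error in the polynomial

Fix $z$ with $|z|\ge R+2\ell$, and put $P(\theta)=\sum_{n=0}^N(z/r_1)^ne^{-in\theta}$. Write $\oint$ for the average over $\theta$, with all functions evaluated at $r_1e^{i\theta}$. Cauchy's formula gives
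$$G:=\frac{\xi_0\hat p(z)-p(z)}{\sqrt{\kappa(r_1)}}=\oint P\,p^*(e^\eta-1).$$
Inserting (3.7) directly would lose the cancellation along the circle. To retain it we use the Gaussian Poincaré inequality,
$$\operatorname{Var}G\le C\,\mathbb E\sup_{\|f\|\le1}|dG(f)|^2,$$
where $dG(f)$ is the derivative under $p\mapsto p+tf$ with $t$ real. The function $G$ is square integrable and is smooth off a complex hypersurface, so the inequality applies once its right side is finite. Multiplying $p$ by a phase multiplies $G$ by that phase, so $\mathbb EG=0$.

By (3.4),
$$dG(f)=\oint Pf^*(e^\eta-1)+\int U\operatorname{Re}\frac fp\,d^2w,\qquad U(w)=\oint P\,p^*e^\eta\,\varphi(we^{-i\theta}).$$
From (2.1), $\oint|f^*|^2\le C\|f\|^2\ell/R$. With (3.7), the first term therefore contributes at most $C(R\ell)^{-1}\oint|P|^2$ to the variance.

For the second term, (3.7) gives $\|U(w)\|_6\le C\oint|P(\theta)\varphi(we^{-i\theta})|$. Apply (2.12) on each annulus, followed by Young's convolution inequality in the angle and (3.6). The contribution is at most
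$$C\Big(\int_{R/e}^R\frac{R\,dr}{R^2(r_1-r)^2}+L^2\,\frac{RL}{R^2L^4}\Big)\oint|P|^2\le\frac C{R\ell}\oint|P|^2.$$

Now (2.1) gives $\kappa(r_1)\le C(R/\ell)\,e_N(r_1)^2$, and summing a geometric series gives $\oint|P|^2\le C(|z|/r_1)^{2N}|z|/\lambda(z)$. Hence
$$\mathbb E|\xi_0\hat p(z)-p(z)|^2\le\frac C{\ell^2}\,\frac{|z|}{\lambda(z)}|e_N(z)|^2\le\frac C{\ell^2}\,\kappa(z).$$
The last step is (2.1) for $|z|\le3R$, and is trivial for larger $|z|$. This proves (1.4).

To pass to the zeros, take the sequence $\xi_N,\xi_{N-1},\dots$ to be the same for all $N$. Then almost surely $g_N\to g$ locally uniformly in the unit disk. By [5], $g$ has infinitely many zeros, which are simple and have distinct moduli.

Form $\hat g_N$ from $\xi_0\hat p$ as in (1.3). If $L\to\infty$, then $\ell\to\infty$ and $\ell/R\to0$. So (1.4) and Cauchy's formula show that the supremum of $\ell|\hat g_N-g_N|$ on each compact subset of the disk is bounded in probability. Rouché's theorem now shows that $\ell(\hat\zeta_k-\zeta_k)$ is bounded in probability. This completes the proof of (A).

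## 4 A deformation which fixes the observed zeros

### 4.1 Construction

In this section
$$-R/2\le L\le R/10,\qquad N-R\le n\le N,\qquad r_0=R+L,\qquad h=1+L_+.$$
Changing $\xi_n$ moves the zero $z_j$ with velocity $-e_n(z_j)/p'(z_j)$. We reproduce this motion on the observed zeros while keeping the distant zeros fixed. To keep the change in $p$ small, each displacement is screened by opposite displacements of unobserved zeros in the annulus
$$\mathcal A=\{r_0+2h<|z|<r_0+5h\},$$
which has scale $h$.

Choose smooth radial functions $\chi,\omega$ with values in $[0,1]$ and gradients at most $C/h$. Let $\chi=1$ for $|z|\le r_0$ and $\chi=0$ for $|z|\ge r_0+h$. Let $\omega$ be compactly supported in $\mathcal A$ and equal to $1$ on its middle third. Put
$$d(z,w)=\Big(1+\frac{|z-w|^2}{h^2}\Big)^{1/2},\qquad T(z)=\Big(\frac hR\Big)^4+\sum_i\frac{\omega(z_i)}{d(z,z_i)^4},$$
and, with $d_{ij}=d(z_i,z_j)$,
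$$u_j=-\frac{\chi(z_j)e_n(z_j)}{p'(z_j)},\qquad\omega_{ji}=\frac{\omega(z_i)}{d_{ij}^4\,T(z_j)},\qquad v_i=u_i-\sum_ju_j\omega_{ji}.\tag{4.1}$$

Use $(\xi_N,z_1,\dots,z_N)$ as coordinates, with the zeros in random order, and write $\partial_j=\partial/\partial z_j$. The p.d.f. is proportional to $|J|^2e^{-\|p\|^2}$, where $J=\xi_N^N\prod_{i<j}(z_i-z_j)$. Define
$$W=\sum_jv_j\partial_j,\qquad D=\frac1J\sum_j\delta_j(Jv_j),\qquad\delta_j=\big(\partial_j\|p\|^2\big)-\partial_j.$$
Since $p'(z_j)$ divides $J$, each $Jv_j$ is smooth, even where zeros collide.

With respect to the weight $e^{-\|p\|^2}$, the operator $\delta_j$ is adjoint to $\bar\partial_j$, and $[\bar\partial_i,\delta_j]=\langle\partial_jp,\partial_ip\rangle$. Integration by parts therefore gives
$$\mathbb E[WH]=\mathbb E[HD]\tag{4.2}$$
for smooth bounded $H$ with $WH$ integrable, and also
$$\mathbb E|D|^2=\mathbb E\|Wp\|^2+\mathbb E\sum_{i,j}\bar\partial_iv_j\,\overline{\bar\partial_jv_i}.\tag{4.3}$$

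To justify these identities, first multiply every $v_j$ by a product of smooth cutoffs in $|\xi_N|,|z_1|,\dots,|z_N|$ at a radius larger than $3R$. As $v_j=0$ for $|z_j|>2R$, no derivatives of the cutoffs appear. The cutoffs can then be removed, because the bounds below show that the right side of (4.3) converges absolutely.

Our aim is the estimate
$$\mathbb E\|Wp\|^2+\mathbb E|D|^2\le Ch^2e^{-cL_-^2}.\tag{4.4}$$

### 4.2 The size of the displacements

Let
$$S(z)=1+\sum_{z_i\in\mathcal A}d(z,z_i)^{-2},\qquad B=(S/T)^2,\qquad\vartheta_j=1-\sum_i\omega_{ji}=\frac{(h/R)^4}{T(z_j)}.$$
Since $S\ge\max(1,T)$, for $|z_j|\le r_0+h$ we have
$$\vartheta_j\le\frac hRB(z_j),\qquad\sum_i\omega_{ji}d_{ij}^2\le B(z_j),\qquad\sum_{z_l\in\mathcal A}|\bar\partial_l\omega_{ji}|\le\frac{CB(z_j)}{h\,d_{ij}^4}.\tag{4.5}$$

Let $z'$ lie on the middle circle of $\mathcal A$. By (2.7), each moment of $S(z')$ is bounded. For $1\le t\le R/h$ we have $T(z')\ge ct^{-4}$, unless the sector of the middle third centred at $z'$, of length $th$, contains no zeros. By (2.10) this exception has probability at most $e^{-ct}$. As $T\ge(h/R)^4$ always, it follows that $\|B(z')\|_q\le C_q$. At other points we use $B(z)\le Cd(z,z')^{12}B(z')$, which follows from $d(x,y)\le\sqrt2\,d(x,w)d(w,y)$.

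Now define
$$Y(w)=\lambda(w)^{-2}\sum_{z_j\in Q_w}|u_j|B(z_j).$$
In any nonzero term, $|w-z_j|\le\lambda(z_j)\le2h$. Conversely $z_j\in Q_w$ whenever $|w-z_j|<\lambda(z_j)/3$. Hence, for any $t_j\ge0$,
$$\sum_jt_j|u_j|B(z_j)\le C\int Y(w)\max_{z_j\in Q_w,\ u_j\ne0}t_j\;d^2w.\tag{4.6}$$

To bound $Y$, note that $|u_j|\le\lambda(z_j)A_j|e_n^*(z_j)|$ and
$$\sum_{z_j\in Q_w}A_j\le(\#Q_w)^{2/3}\Big(\sum_{z_j\in Q_w}A_j^3\Big)^{1/3}.$$
Apply Hölder's inequality with (2.5), (2.7), (2.8) and the moments of $B(z')$, taking $z'$ nearest to $w$. The factor $d(z_j,z')^{12}$ is at most $C(1+(R-|w|)_+)^{12}$, and is absorbed by the Gaussian in (2.5). We obtain
$$\|Y(w)\|_{5/2}\le y(|w|),\qquad y(r):=\frac{Ce^{-c(R-r)_+^2}}{\sqrt{R\lambda(r)}}\,\mathbf 1_{r\le r_0+3h}.\tag{4.7}$$
Consequently
$$I:=\int_0^\infty y(r)\,dr\le C\sqrt{h/R}\;e^{-cL_-^2}.\tag{4.8}$$

### 4.3 The first term of (4.3)

From (4.1),
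$$-\frac{Wp(z)}{p(z)}=\sum_ju_j\Big[\frac{\vartheta_j}{z-z_j}+\sum_i\omega_{ji}\Big(\frac1{z-z_j}-\frac1{z-z_i}\Big)\Big].\tag{4.9}$$
Integrate the modulus of the bracket over the unit disk centred at $z$. The result is at most
$$\frac C{1+|z-z_j|}\Big(\vartheta_j+\sum_i\omega_{ji}\frac{h\,d_{ij}}{1+|z-z_i|}\Big).$$

For $z_i\in\mathcal A$ we have $h\le\lambda(z_i)\le\lambda(z)+|z-z_i|$, and so
$$h+|z-z_j|\le2d_{ij}(h+|z-z_i|)\le4d_{ij}\lambda(z)(1+|z-z_i|).$$
Also $h+|z-z_j|\le CR\lambda(z)$ when $u_j\neq0$. By (4.5), the integral of the bracket is therefore at most
$$C\lambda(z)B(z_j)\Gamma(z-z_j),\qquad\Gamma(x):=\frac h{(1+|x|)(h+|x|)}.$$
If $|w-z_j|\le\lambda(z_j)\le2h$, then $\Gamma(z-z_j)\le C\lambda(z)\Gamma(z-w)$, because $\lambda(z_j)\le\lambda(z)+|z-z_j|$.

For entire $f$, the value of $|f|e^{-|\cdot|^2/2}$ at $z$ is at most $C$ times its integral over the unit disk centred at $z$. Let $M(z)$ be the supremum of $|p|e^{-|\cdot|^2/2}$ on that disk. The mean value bound for $f=p$, together with (2.3), gives $\lambda(z)^2\|M(z)\|_{10}\le Ce^{-\lambda(z)}$. The same bound for $f=Wp$, together with (4.9) and (4.6), gives
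$$|Wp(z)|e^{-|z|^2/2}\le C\lambda(z)^2M(z)\int\Gamma(z-w)Y(w)\,d^2w.$$

Take the $L^2$ norm using (4.7). For the angular integral use $|z-w|\ge c\big(\big||z|-|w|\big|+|w||\alpha|\big)$, where $\alpha\in[-\pi,\pi]$ is the angle between $z$ and $w$. This yields
$$\|Wp(z)\|_2\,e^{-|z|^2/2}\le Ce^{-\lambda(z)}\int_0^\infty\log\Big(1+\frac h{\big||z|-r\big|}\Big)y(r)\,dr.$$
Finally, $|z|e^{-2\lambda(z)}\le CR$ and $\int_{\mathbb R}\log^2(1+h/|x|)\,dx=Ch$. Young's inequality and (4.8) give
$$\mathbb E\|Wp\|^2\le CRhI^2\le Ch^2e^{-cL_-^2}.$$

### 4.4 The second term of (4.3)

The function $u_j$ is holomorphic in every $z_i$ with $i\ne j$, and $v_j=u_j$ near any configuration with $z_j\notin\mathcal A$. So an off-diagonal term survives only if both $z_i$ and $z_j$ lie in $\mathcal A$. The sum is therefore bounded in modulus by
$$\sum_j|\bar\partial_ju_j|^2+\sum_{z_i,z_l\in\mathcal A}|\bar\partial_lv_i|^2.\tag{4.10}$$

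In the first sum $\bar\partial_j$ acts only on $\chi$. By (2.8) and (2.5), its mean is at most
$$Ch^{-2}\int_{r_0\le|z|\le r_0+h}|e_n^*|^2\,d^2z\le Ce^{-cL_-^2}.$$

By (4.5) and (4.6), the second sum is at most
$$C\sum_{z_i\in\mathcal A}\Big(\frac1h\int d(z_i,w)^{-4}Y(w)\,d^2w\Big)^2.$$
Cover $\mathcal A$ by $CR/h$ disks $Q_x$ with $x\in\mathcal A$. Within $Q_x$ we may replace $z_i$ by $x$, at the cost of a constant. The integral of $d(x,\cdot)^{-4}$ along any circle centred at the origin is at most $Ch$, so the quantity in parentheses has $L^{5/2}$ norm at most $CI$. By Hölder's inequality and (2.7), the second sum has mean at most $C(R/h)I^2\le Ce^{-cL_-^2}$. This completes the proof of (4.4).

## 5 Limits to reconstruction

### 5.1 An integration by parts formula

Call $F$ *elementary* if it is a smooth function, bounded and with bounded gradient, of finitely many sums $\sum_j\phi(z_j)$, each $\phi$ being smooth and compactly supported in $|z|<r_0$. Every $\mathcal F_L$-measurable variable is a limit in probability of elementary ones.

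Let $V=\partial/\partial\xi_n-W$, where the first derivative is taken with the other coefficients fixed. Simple zeros depend holomorphically on the coefficients, and $v_j=\partial z_j/\partial\xi_n$ when $|z_j|<r_0$. Hence $VF=V\bar F=0$ for elementary $F$.

Let $H$ be a smooth function of $F$ and the coefficients, bounded and with bounded gradient. As a function of the coefficients alone, $H$ is smooth off a complex hypersurface, and its gradient is integrable by (2.8). Gaussian integration by parts and (4.2) give
$$\mathbb E[VH]=\mathbb E[H(\bar\xi_n-D)].\tag{5.1}$$
We will also use that the numbers $W\xi_m$ are the coefficients of $Wp$, so that $\sum_m|W\xi_m|^2=\|Wp\|^2$.

### 5.2 The lower bound

The argument for (B) follows the pattern of the van Trees inequality [16]. Take $n=N$ and $L\ge0$. Let $\Theta$ be a product of three smooth cutoffs with values in $[0,1]$, supported respectively in
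$$|\xi_N|<\tfrac1{400},\qquad|\xi_{N-1}-1|<\tfrac14,\qquad\sum_{k\ge2}2^{-k}|\xi_{N-k}|^2<2.$$
The last sum has mean at most $1/2$, so we can arrange that $\mathbb E\Theta\ge c$ and $|\nabla\Theta|\le C$.

On the support of $\Theta$ we have $|g_N'-1|\le1/2$ in $|\zeta|\le1/100$. By Rouché's theorem $g_N$ has exactly one zero there. This zero is $\zeta_1$, and it depends holomorphically on the coefficients. It is not moved by $W$, since $|R/\zeta_1|>2R$. Thus
$$V\zeta_1=-\frac1{g_N'(\zeta_1)},\qquad V\bar\zeta_1=0,\qquad\frac23\le\operatorname{Re}\frac1{g_N'(\zeta_1)}\le\frac1{|g_N'(\zeta_1)|}\le2.$$

Choose a smooth $\sigma:\mathbb C\to\mathbb C$ with $\sigma(x)=x$ for $|x|\le\epsilon$, $|\sigma|\le2\epsilon$ and $|\nabla\sigma|\le C$. Put $H=\Theta\,\sigma(\zeta_1-F)$ in (5.1). Since $|V\Theta|\le C(1+\|Wp\|)$, the estimate (4.4) gives
$$c\le\Big|\mathbb E\frac\Theta{g_N'(\zeta_1)}\Big|\le C\,\mathbb P(|\zeta_1-F|>\epsilon)+C\epsilon h.$$
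Taking $\epsilon$ to be a small multiple of $1/h$ proves (1.5) for elementary $F$. The general case follows by approximation, after reducing $c$.

### 5.3 Independence

For (C) we may assume $-R/2\le L<0$, since $\mathcal F_L$ increases with $L$. Let $F$ be real and elementary with $|F|\le1$. Fix $m$, and for $t\in\mathbb C^{m+1}$ put
$$G_t=\exp\Big(i\sum_{k=0}^m\big(\bar t_k\xi_{N-k}+t_k\bar\xi_{N-k}\big)\Big),\qquad\Phi(t)=\mathbb E[FG_t].$$
With $n=N-k$ and $H=FG_t$, (5.1) and (4.4) give
$$\frac{\partial\Phi}{\partial t_k}=-\bar t_k\Phi+O\big((1+|t|)e^{-cL^2}\big).$$
The corresponding equation for $\partial/\partial\bar t_k$ follows from $\overline{\Phi(t)}=\Phi(-t)$. Integrating the gradient of $e^{|t|^2}\Phi$ from the origin, we find that for fixed $t$
$$\mathbb E[FG_t]-\mathbb EF\;\mathbb EG_t\to0\qquad(L\to-\infty),$$
uniformly in $F$. By approximation the convergence is uniform over all $\mathcal F_L$-measurable $F$ with $|F|\le1$. Thus $\mathbb E[G_t\mid\mathcal F_L]-\mathbb EG_t\to0$ in $L^1$.

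In the coupling of Section 3.3, $f(\zeta_1,\dots,\zeta_k)$ converges in $L^1$ to a function of the coefficients of $g$. That function can be approximated in $L^1$ by finite linear combinations of the $G_t$. This proves (1.6).

### 5.4 Erasing a given number of zeros

Suppose instead that the $K$ largest zeros are erased, where $1\le K\le N$. Let $K_L$ be the number of zeros in $|z|\ge R+L$. If $K_L\ge K$, the zeros in $|z|<R+L$ can be read from the remaining zeros. If $K_L\le K$, the remaining zeros can be read from those in $|z|<R+L$.

The mean number of zeros in $|z|<r$ is $\sum_nn\nu_r(n)$. So (2.1) gives
$$\mathbb EK_L\le\frac{CR}{1+L}\quad(0\le L\le R/10),\qquad\mathbb EK_L\le CR(1+|L|)\quad(-R/2\le L\le0).$$
Also (2.10), applied to a full annulus, gives $\mathbb P(K_L\le cR/L)\le e^{-cR/L}$ for $1\le L\le R/10$. There are three cases.

- If $K=o(R)$, take $L=(R/K)^{1/2}$. Then $K_L\ge K$ with probability tending to one, and (A) recovers each fixed $\zeta_k$.
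- If $K\ge\epsilon R$ along a subsequence, then $\mathbb P(K_L>K)$ is arbitrarily small for large fixed $L$. By (B), $\zeta_1$ cannot be recovered.
- If $K/R\to\infty$, take $L=-(K/R)^{1/2}$. Then $K_L\le K$ with probability tending to one, and (1.6) holds with the conditioning on the remaining zeros.

## 6 The soft wall plasma

General mixing bounds for determinantal processes are available (see e.g. [17]), but here rotation invariance allows a direct proof of (D). The p.d.f. (1.2) is the squared modulus of the normalized Slater determinant of the orthonormal functions
$$f_k(z)\propto z^{N-k}e^{-\mathcal V(z)/2},\qquad k=1,\dots,N.$$
In the variable $x=|z|/\sqrt{N+1}$, the radial density of $|f_k|^2$ is proportional to
$$x^{-2k-1}\big(x^2e^{1-x^2}\big)^{N+1}\quad(x\le1),\qquad x^{-2k-1}\quad(x\ge1).\tag{6.1}$$

Let $E_{\rm in}=\{|z|<R+L\}$ and $E_{\rm out}=\{|z|>aR\}$. By (6.1), for large $N$ the mass of $|f_k|^2$ in $E_{\rm out}$ is at most $a^{-k}$ for every $k$. For each fixed $k$ its mass in $E_{\rm in}$ tends to zero, because $L=o(R)$. Let $\epsilon_k$ be the smaller of the two masses. Dominated convergence gives $\sum_k\epsilon_k\to0$.

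Set $f_k$ equal to zero on whichever set carries the smaller mass, and renormalize to obtain $\tilde f_k$. The angular dependence is unchanged, so the $\tilde f_k$ are orthonormal and $\langle f_k,\tilde f_l\rangle=\delta_{kl}\sqrt{1-\epsilon_k}$. The two Slater determinants therefore have inner product $\prod_k\sqrt{1-\epsilon_k}\to1$. It follows that the total variation distance between the two particle systems tends to zero.

The modified system is determinantal with kernel $\sum_k\tilde f_k(z)\overline{\tilde f_k(w)}$, which vanishes on $E_{\rm in}\times E_{\rm out}$. Its correlation functions factorize over the two sets, so its configurations in them are exactly independent. This proves (D).

## 7 Summary

The zeros of (1.1) and the soft wall OCP share their limiting outliers, but differ in how these depend on the other points. In the OCP the outliers are asymptotically independent of all particles in $|z|<\sqrt N+L$ when $L=o(\sqrt N)$. For the zeros, any fixed number of the largest are asymptotically independent of the observed ones when $L\to-\infty$, and are recovered by an explicit formula when $L\to+\infty$. The reconstruction rests on the small variance of smooth linear statistics in the bulk, which is the difference between the two systems identified in [1].

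Two points are not settled here. The upper and lower bounds on the error differ by a factor $\log L$. Also, for bounded $L$ we have shown that the largest zero is not determined, but we have not identified its limiting conditional law.

## References

[1] P.J. Forrester and G. Honner, *J. Phys. A*, 32 (1999), 2961; cond-mat/9812388

[2] M. Sodin and B. Tsirelson, *Israel J. Math.*, 144 (2004), 125

[3] B. Jancovici, *J. Stat. Phys.*, 34 (1984), 803

[4] R. Butez and D. García-Zelada, arXiv:1811.12225, Theorems 1.3 and 1.12

[5] Y. Peres and B. Virág, *Acta Math.*, 194 (2005), 1

[6] R. Butez, D. García-Zelada, A. Nishry and A. Wennman, arXiv:2104.03959

[7] S. Ghosh and Y. Peres, *Duke Math. J.*, 166 (2017), 1789; arXiv:1211.2381

[8] J.B. Hough, math/0510237

[9] S. Ghosh and M. Krishnapur, arXiv:1510.08814

[10] A. Kiro and A. Nishry, arXiv:1811.10053

[11] U. Gangopadhyay, S. Ghosh and K.A. Tan, arXiv:2211.01940

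[12] A.E. Holroyd and T. Soo, arXiv:1007.3538

[13] L. Hörmander, *Acta Math.*, 113 (1965), 89

[14] J.B. Hough, M. Krishnapur, Y. Peres and B. Virág, *Zeros of Gaussian Analytic Functions and Determinantal Point Processes* (Amer. Math. Soc., Providence, 2009)

[15] W.-K. Chen, N. Dafnis and G. Paouris, *Adv. Math.*, 280 (2015), 643

[16] R.D. Gill and B.Y. Levit, *Bernoulli*, 1 (1995), 59

[17] A. Poinas, arXiv:1806.05910
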